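# Random Delays and the Limits of Dual Rate Control for Security in Cyber-physical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much damage an actuator attack can do before dual rate sampling reveals it, and how far random network delays can reduce that damage. The plant is stable, strictly proper and SISO, with relative degree $r$ and a right half plane zero. The detector is a threshold, damage is measured in the unstable mode of the zero dynamics, and the hold period $T$ is small.

Dual rate control permits damage of order $T^{-(r+1)}$, however fast the sensor is. Suppose that each input update may be delayed by up to one period, and that the attacker learns the delays with latency $L\in[2T,1]$. With a dual rate sensor, the least damage over all delay distributions then has order $T^{-1}L^{-r}$. For i.i.d. delays with a bounded density we find the exact order at every latency. Against an attacker who never learns the delays it is $T^{-3/2}$, for every $r$ and even with a single rate sensor. In that case, if the plant has just one zero in the closed right half plane, we also find the limit of the best success probability, and show that the classical exponential attack attains it.

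## I. Introduction

Zero dynamics attacks drive the state of a plant away while its output stays quiet, and many defenses against them have been studied. In [1] they are revealed by changing the structure of the system. Naghnaeian, Hirzallah and Voulgaris [2], [3] showed that a change of rates is enough. If a plant of order $n$ is sampled $n+1$ times per hold period, its lifted model has no unstable zeros, except possibly a simple one at $1$. This scheme is combined with adaptive control in [4], and lifted tests for delayed and nonuniform measurements are given in [5]. Actuating faster than sensing creates new attacks [6]; see [7] for a survey. For a given LTI loop, the worst bounded attack can be computed by linear programming [8]. Another line of work uses secret randomness, as an added signal [9], as moving parameters [10], or as random availability of sensor data [11]. We know of no work that determines the least damage that the timing of the hold can enforce. The conclusion of [2] suggests asynchronous sampling and random network delays as defenses and raises the issue of detection speed, but leaves these questions open.

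In this paper we answer them for stable, strictly proper, non-minimum phase SISO plants under a threshold detector. Each input update may be delayed by at most one hold period. The attacker learns the delays with latency $L\in[2T,1]$, and the value $L=1$ also covers a *blind* attacker, who never learns them. For small $T$, the damage before detection has the following orders, each with matching upper and lower bounds.

| Delays | Samples per period | Order of the damage | Blind attacker |
|---|---|---|---|
| None, as in [2] | at least $n+1$ | $T^{-(r+1)}$ | $T^{-(r+1)}$ |
| I.i.d., bounded density | at least $1$ | $T^{-1}L^{-r}\max\Big\{1,\sqrt{\tfrac{L}{T\log(e/L)}}\Big\}$ | $T^{-3/2}$ |
| Best distribution | at least $n+1$ | $T^{-1}L^{-r}$ | $T^{-1}$ |

All the lower bounds hold even if the output is watched continuously. Thus, against a blind attacker, a single rate loop with independent delays is safer than a dual rate loop of any ratio, by a factor of order $T^{-(r-1/2)}$.

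Several ingredients are classical. The first row, which serves as our baseline, quantifies the known facts that fast sampling nearly preserves continuous-time zeros [12] and that shifting zeros by sampled-data means is fragile [13]. The effect of jitter as noise is studied in [14]. Our attacker feeds back timing errors as a sigma-delta converter feeds back quantization errors [15]; attacks that compensate for quantization appear in [16]. The grouping argument in Lemma 12 follows [17]. Our main task is to bound *every* attack, including nonlinear ones that adapt to past delays.

We use the following notation. The derivative is $\partial$, and $(If)(t)=\int_{-\infty}^t f$. For vectors, $|\cdot|$ is the maximum norm and a prime denotes the transpose. Positive constants $c,C$ may change from line to line, and $F\asymp G$ means $cG\le F\le CG$.

## II. System Model

We consider a real plant $P=[A_c,B_c,C_c,0]$ with $P(s)=b(s)/a(s)$, where $a$ is monic of degree $n$. The following holds throughout.

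**Assumption 1.** The plant is SISO, minimal and asymptotically stable. It has relative degree $r\ge1$ and a zero $\sigma$ with $\operatorname{Re}\sigma>0$.

Let $g$ and $p$ be the impulse and step responses, both zero for negative times. The $k$th input packet, $k\in\mathbb Z$, reaches the zero order hold at time
$$t_k=(k+\tau_k)T,\qquad \tau_k\in[0,1].$$
A *timing law* is any probability distribution of the sequence $(\tau_k)$. Such delays keep the error in holding a Lipschitz command at its usual order $T$.

The attacker adds $d(k)$ to packet $k$, starting at a finite deterministic time of its choice. Put $\Delta_k=d(k)-d(k-1)$. The held attack and its effect on the output are
$$d_c(t)=\sum_k\Delta_k\mathbf 1_{\{t\ge t_k\}},\qquad y(t)=\sum_k\Delta_k\,p(t-t_k).\tag{1}$$
Let $x$ be its effect on the state. We measure damage by the unstable mode of the zero dynamics,
$$\xi=-C_c(\sigma I_n-A_c)^{-1}x,\qquad \dot\xi=\sigma\xi+y.\tag{2}$$
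The transfer function from $d_c$ to $\xi$ is $P(s)/(s-\sigma)$, which is stable. In controller canonical form the state is $(w,\dots,w^{(n-1)})$, where
$$a(\partial)w=d_c,\qquad y=b(\partial)w,\qquad \xi=b_1(\partial)w,\qquad b_1(s)=\frac{b(s)}{s-\sigma}.\tag{3}$$

The attacker knows the plant, the detector and the timing law. An attack has *latency* $\ell\in\{2,3,\dots\}$ if each $d(k)$ is a measurable function of $(\tau_i)_{i\le k-\ell}$. This includes an attacker who reads the entire state, without noise, $\ell$ periods late. A blind attack, $\ell=\infty$, is a deterministic sequence. Private randomization adds nothing, since one can condition on it. We put
$$L=\min\{\ell T,1\}.$$

The output is sampled at the multiples of $T/m$. Here $m=1$ is the single rate loop, $m=n+1$ is the ratio proposed in [2], and $m=\infty$ means continuous monitoring. An alarm occurs when a sample has $|y|>\theta$, and by scaling we take $\theta=1$. The attacker aims at a deterministic multiple of $T$, which we label as time $0$. The defender is allowed a further fixed time $D>0$ to detect. The best success probability is
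$$S(\gamma)=\sup_{\text{attacks}}\Pr\big(|\xi(0)|\ge\gamma\ \text{ and no alarm up to time }D\big).$$
For a fixed $\varepsilon\in(0,1)$, the *damage* is
$$\Gamma=\sup\{\gamma:S(\gamma)\ge\varepsilon\}.$$
All estimates are for $T\le T_0$. The constants, including $T_0$, may depend on the plant, $\sigma$, $D$, $\varepsilon$ and the density in Assumption 11. They do not depend on $T$, $\ell$ or $m$.

**Remark 2.** In [2] the detector watches the closed loop effect $(y_{cl},u_{cl})$ of the attack. Since $y_{cl}-y$ is the response to the held $u_{cl}$, we have $|y|\le|y_{cl}|+\|g\|_{L^1}\sup|u_{cl}|$. Conversely, suppose that the controller is linear and causal, and that the $\ell_\infty$ gain from an output disturbance to $(y_{cl},u_{cl})$ is bounded uniformly in $T$, $m$ and the delays. Then the two detectors agree up to constant factors in the threshold. Before an alarm, $u_{cl}$ changes $\xi$ only by $O(1)$. So the orders found below also hold for such loops.

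**Remark 3.** We treat one actuator for a reason. With several actuators and one sensor, there is a vector $v\ne0$ with $P(0)v=0$. The held ramp $d(k)=\delta kv$, $k\ge0$, stays within $2\delta|v|$ of $\delta tv/T$, and $P(s)v/s$ is stable. For small $\delta$ this unbounded attack is never detected, whatever the timing. In particular, the simple zero at $1$, regarded as harmless in [2], does pass ramps.

## III. Attacks on Arbitrary Timing

We start with an attack that no timing law can stop. Let $\nu$ be the multiplicity of $\sigma$. The input $t^{\nu-1}e^{\sigma t}$, applied from $t=-\infty$, gives $y\equiv0$ and $\xi(0)=P^{(\nu)}(\sigma)/\nu\neq0$. Hence some multiple $v_0$ of its real or imaginary part gives $y\equiv0$ and $|\xi(0)|=2$.

Fix $0<\alpha<\operatorname{Re}\sigma$ and a smooth function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\gamma\ge1$ put
$$v(t)=\gamma\,\chi(t-t_s)\,v_0(t).$$
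Then $|\dot v|+|\ddot v|\le C\gamma e^{\alpha t}$ for $t\le D+3$, uniformly in the starting time $t_s$. We take $t_s$ so negative that the response to $v$ has $|y|\le1/2$ and $|\xi(0)|\ge2\gamma-1/2$.

The attacker tries to make the hold reproduce $v$. For $j\le r$, both $s^jP(s)$ and $s^jP(s)/(s-\sigma)$ are stable and proper, and so are bounded on $L^\infty$. Therefore there is $c_0>0$ such that the attack succeeds at level $\gamma$, for every $m$, whenever
$$\sup_{t\le D}|I^j(d_c-v)(t)|\le c_0\quad\text{for } j=1\text{ or for }j=r.\tag{4}$$

For $\mu\in[0,1]$, the *plain attack* is $d^0(k)=v((k+\mu+\tfrac12)T)$. It is blind, and its increments satisfy $|\Delta^0_k|\le C\gamma Te^{\alpha kT}$ for $kT\le D+1$. Let $E=I(d^0_c-v)$.

**Lemma 4.** Uniformly in $t\le D$ and in the delays,
$$E(t)=-T\sum_{(k+1)T\le t}\Delta^0_k(\tau_k-\mu)+O(\gamma T^2).\tag{5}$$

*Proof.* Suppose first that all delays equal $\mu$. Then $d_c^0$ agrees with $v$ at the midpoint of each hold interval. The $k$th complete interval contributes $O(\gamma T^3e^{\alpha kT})$ to $E$, and the incomplete one contributes $O(\gamma T^2)$. The total is $O(\gamma T^2)$.

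Now move the $k$th jump from $(k+\mu)T$ to $t_k$. This changes $E(t)$ by $-T\Delta_k^0(\tau_k-\mu)$ if $(k+1)T\le t$, and by nothing if $kT\ge t$. At most one index remains, and it contributes $O(\gamma T^2)$. ∎

An attacker with finite latency can cancel the errors that it has learned. For $h=NT$ with $N$ an integer, define
$$\Omega_h=\sup\big\{|E(t)-E(jh)|:\ j\in\mathbb Z,\ jh\le t\le\min\{(j+1)h,D\}\big\}.$$

**Lemma 5.** There is $N_0$ such that, for every integer $N\ge\max\{\ell,N_0\}$, some attack of latency $\ell$ satisfies, for all delay sequences,
$$\sup_{t\le D}|I^r(d_c-v)(t)|\le Ch^{r-1}\Omega_h.$$

*Proof.* Take $d(k)=d^0(k)+h^{-r}u_j$ for $jN\le k<(j+1)N$, with $u_j$ chosen below. Put
$$\zeta(t)=\big(h^iI^{r-i}(d_c-v)(t)\big)_{i=0}^{r-1},\qquad \zeta_j=\zeta(jh).$$
In the time unit $h$, this is the state of a chain of $r$ integrators driven by $h^r(d_c-v)$. Let $(F,G)$ be the zero order hold discretization of the chain with unit period. It is controllable and depends only on $r$. We have
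$$\zeta_{j+1}=F\zeta_j+Gu_j+\omega_j,\qquad |\omega_j|\le Ch^{r-1}\Omega_h+\frac CN|u_j-u_{j-1}|\tag{6}$$
for $(j+1)h\le D$. The first term in the bound comes from $d_c^0-v$, after one integration by parts. The second arises because the old correction stays in force on $[jh,t_{jN})$, an interval of length at most $h/N$.

Choose $K_f$ with $F+GK_f$ Schur stable, and set
$$\hat\zeta_j=F\zeta_{j-1}+Gu_{j-1},\qquad u_j=K_f\hat\zeta_j,$$
with all variables zero before the attack starts. The vector $\zeta_{j-1}$ depends only on the $\tau_i$ with $i<(j-1)N$, so the attack has latency $\ell$. Moreover,
$$\hat\zeta_{j+1}=(F+GK_f)\hat\zeta_j+F\omega_{j-1}.$$
Thus the finite number $U=\max_{jh\le D}|\hat\zeta_j|$ satisfies $U\le Ch^{r-1}\Omega_h+CU/N$. For $N_0$ large, the last term can be absorbed on the left. This bounds $u_j$ and $\zeta_j=\hat\zeta_j+\omega_{j-1}$ by $Ch^{r-1}\Omega_h$. The estimate (6), applied to part of a block, then bounds $\zeta(t)$ for all $t\le D$. ∎

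**Theorem 6.** For every timing law, every $\ell$ and every $m\le\infty$,
$$\Gamma\ge c\,T^{-1}L^{-r}.$$
The attack that gives this bound succeeds for every delay sequence. If the timing law is deterministic, then $\Gamma\ge c\,T^{-(r+1)}$.

*Proof.* If $L=1$, use the plain attack. By (5), $|E|\le C\gamma T$, so (4) holds with $\gamma=c/T$.

If $L<1$, use Lemma 5 with $N=\max\{\ell,N_0\}$, so that $h\asymp L$. By (5), $\Omega_h\le C\gamma Th$, so (4) holds with $\gamma=cT^{-1}h^{-r}$.

If the delays are deterministic, the attack for $\ell=2$ can be computed in advance. ∎

## IV. Dual Rate Control and Block Delays

We now show that both bounds of Theorem 6 are attained. A *frozen response* at time $t$ is the output $\varphi$ obtained by starting the plant at $x(t)$ with some constant input. It belongs to the $(n+1)$-dimensional space
$$\mathcal V=\{\varphi:\ \partial\,a(\partial)\varphi=0\}.$$

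**Lemma 7.** There are $h_0,C$ such that, for $0<h\le h_0$, integers $M\ge n$, $\varphi\in\mathcal V$ and $0\le i\le n$,
$$\sup_{[0,h]}|\varphi^{(i)}|\le Ch^{-i}\max_{0\le j\le M}|\varphi(jh/M)|.$$

*Proof.* Rescale the interval to $[0,1]$. The grid contains the $n+1$ points $j\lfloor M/n\rfloor/M$, $0\le j\le n$, which are at least $1/(2n)$ apart. Their Vandermonde matrix has an inverse bounded uniformly in $M$.

As $h\to0$, the rescaled differential equation tends to $\partial^{n+1}\varphi=0$. Its fundamental solutions tend to $t^i/i!$ in $C^n[0,1]$. For small $h$, their evaluation matrix at the chosen points therefore also has a uniformly bounded inverse. Undoing the scaling gives the claim. ∎

Note that $r+1\le n$, since $P$ has a zero. The next lemma shows that $r+1$ derivatives of the frozen responses control the damage.

**Lemma 8.** For each integer $K\ge0$ there are $h_1,C$ with the following property. Consider the points of $[0,D/2]$ on a grid of spacing $h\le h_1$. Suppose that $|y|\le\Theta$ on $[0,D/2]$. Suppose also that, at all but at most $K$ grid points, some frozen response has $|\varphi^{(i)}(0)|\le\Theta$ for $0\le i\le r+1$. Then $|\xi(0)|\le C\Theta$.

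*Proof.* Divide $s\,a(s)$ by $b(s)$:
$$s\,a(s)=Q(s)b(s)+R(s),\qquad \deg Q=r+1,\quad\deg R<n-r.$$
Under a constant input, (3) gives $Q(\partial)\varphi+R(\partial)w=0$. The value of $R(\partial)w$ depends only on the state. Hence, on the actual trajectory, $|R(\partial)w|\le C\Theta$ at all but $K$ grid points.

Let $w_0$ solve $b(\partial)w_0=0$ with $w_0^{(i)}(0)=w^{(i)}(0)$ for $i<n-r$. Since $b(\partial)(w-w_0)=y$, variation of constants gives $|R(\partial)(w-w_0)|\le C\Theta$ on $[0,D/2]$. So $\psi=R(\partial)w_0$ has $|\psi|\le C\Theta$ at all but $K$ grid points.

For small $h_1$, every point of $[0,D/2]$ is within $(K+1)h$ of one of these points. The function $\psi$ lies in the finite-dimensional space $\ker b(\partial)$, on which $\partial$ is bounded in the supremum norm of $[0,D/2]$. Consequently
$$\|\psi\|\le C\Theta+C(K+1)h\|\psi\|,$$
and $\|\psi\|\le C\Theta$ if $h_1$ is small.

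Finally, $b_1(\partial)w_0=\xi(0)e^{\sigma t}$, so $b_1(\partial)\psi=R(\sigma)\xi(0)e^{\sigma t}$. Since $R(\sigma)=\sigma a(\sigma)\ne0$, the claim follows. ∎

**Proposition 9.** With no delays and $n+1\le m\le\infty$, we have $\Gamma\asymp T^{-(r+1)}$ for every $\ell$.

*Proof.* On each hold interval, $y$ is itself a frozen response. If there is no alarm, Lemma 7 with $h=T$ shows that Lemma 8 applies with $K=0$ and $\Theta=CT^{-(r+1)}$. The lower bound is in Theorem 6. ∎

To do better, divide the packets into consecutive blocks of length $N$, with any fixed phase. The *block law* gives all packets of block $j$ the same delay $\beta_j\in\{0,1\}$, where the $\beta_j$ are independent fair bits. It is remarked in [2] that holding the input longer also reveals attacks, at the price of slower control. The block law tests the response to a long hold without performing one.

**Theorem 10.** Let $n+1\le m\le\infty$. For every $\ell$,
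$$\inf_{\text{timing laws}}\Gamma\asymp T^{-1}L^{-r}.$$
For $\ell\ge n$, this order is attained by a block law with $NT\asymp L$.

*Proof.* The lower bound is Theorem 6. If $\ell<n$, then $L\asymp T$ and Proposition 9 gives the upper bound.

Let $\ell\ge n$. Choose $K$ with $2^{-K}<\varepsilon$, and take $h_1\le\min\{h_0,D/2,1\}$ as in Lemma 8. Use the block law with $N=\min\{\ell,\lfloor h_1/T\rfloor\}$. Then $N\ge n$ and $h=NT\asymp L$.

Let $k_j$ be the first index of block $j$. All earlier packets have arrived by time $k_jT$, so (1) gives, for $0\le t\le h$,
$$y(k_jT+t)=\varphi_j(t)+f_j(t-\beta_jT),\qquad f_j(t)=\sum_{i=0}^{N-1}\Delta_{k_j+i}\,p(t-iT).$$
Here $\varphi_j$ is a frozen response at $k_jT$. Since $N\le\ell$, both $\varphi_j$ and $f_j$ are determined by the bits before $\beta_j$.

Call the block *good* if
$$|\varphi_j(iT)+f_j(iT-\beta T)|\le1\quad\text{for }0\le i\le N\text{ and both }\beta\in\{0,1\}.$$
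In a good block, subtraction gives $|f_j(iT)-f_j((i-1)T)|\le2$. Since $f_j(0)=0$, it follows that $|f_j(iT)|\le2N$, and hence $|\varphi_j(iT)|\le2N+1$. By Lemma 7,
$$|\varphi_j^{(i)}(0)|\le CNh^{-(r+1)}=CT^{-1}h^{-r},\qquad 0\le i\le r+1.$$

Whether block $j$ is good is determined by the earlier bits. If it is not good, it raises an alarm with conditional probability at least $1/2$. Consider the blocks that start in $[0,D/2]$. By successive conditioning, the probability that $K$ or more of them are not good and yet no alarm occurs is at most $2^{-K}$.

Outside this event, suppose that there is no alarm. The input is constant on each interval $(kT,(k+1)T)$, so Lemma 7 gives $|y|\le C$ on $[0,D/2]$. Lemma 8 now yields $|\xi(0)|\le CT^{-1}h^{-r}$. Any larger level is thus reached undetected with probability at most $2^{-K}<\varepsilon$. ∎

## V. Independent Delays

The block law has to be imposed by the designer. We turn to a standard model of the delays that a network produces by itself.

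**Assumption 11.** The $\tau_k$ are i.i.d. with a fixed bounded density on $[0,1]$. Their mean is $\mu$ and their standard deviation is $\varsigma$.

We use two published facts about independent real random variables $X_1,\dots,X_N$.

- If their densities are at most $\Lambda$ and $\sum z_i^2=1$, then $\sum z_iX_i$ has a density at most $\sqrt2\,\Lambda$ [18, Theorem 1.2].
- If they are centered and $|X_i|\le\Lambda$, then $\Pr(\max_k|X_1+\dots+X_k|>\Lambda\sqrt{2Nq})\le2e^{-q}$ for $q>0$ [19].

Fix $h_2\le\min\{h_0,D/2,1\}$ such that $|g(t)|\asymp t^{r-1}$ on $(0,h_2]$. Let $N\ge1$ and $h=NT$ satisfy $2N\le\ell$ and $2h\le h_2$. For $j\in\mathbb Z$ put
$$\mathcal B_j=\{jN,\dots,(j+1)N-1\},\qquad V_j=\sum_{k\in\mathcal B_j}|\Delta_k|,\qquad Y_j=y((j+2)h),\qquad\kappa=Th^{r-1}.$$
Let $\mathcal F_j$ be generated by the $\tau_k$ with $k<jN$. Then $V_j$ is $\mathcal F_j$-measurable, and $Y_j$ is $\mathcal F_{j+2}$-measurable. The sample $Y_j$ is available for every $m$.

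**Lemma 12.** There are constants $C$, $C_1$ and $\rho\in(0,1)$ such that every attack of latency $\ell$ satisfies
$$\Pr(|Y_j|\le1\mid\mathcal F_j)\le\frac{C}{\kappa\big(\sum_{\mathcal B_j}\Delta_k^2\big)^{1/2}}\le\frac{C\sqrt N}{\kappa V_j}.\tag{7}$$
Moreover, for each integer $1\le q\le N$,
$$\Pr(|Y_j|>1\mid\mathcal F_j)\ge\rho^{q}\quad\text{whenever}\quad V_j\ge V_*:=\frac{C_1}{\kappa}\sqrt{\frac Nq}.\tag{8}$$

*Proof.* Since $2N\le\ell$, all $\Delta_k$ with $k<(j+2)N$ are $\mathcal F_j$-measurable. Condition on $\mathcal F_j$ and on the delays in $\mathcal B_{j+1}$. By (1),
$$Y_j=\bar Y+\kappa\sum_{k\in\mathcal B_j}\Delta_kX_k,$$
where $\bar Y$ is a constant and $X_k$ is $p((j+2)h-t_k)/\kappa$ minus its mean. The argument of $p$ lies in $[h,2h]$. So $X_k$ is a monotone function of $\tau_k$ whose slope has modulus between $c$ and $C$. The $X_k$ are therefore independent and centered, with $|X_k|\le C$, density at most $C$, and variance at least $c$. The density bound [18] and the Cauchy–Schwarz inequality give (7).

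For (8), split $\mathcal B_j$ into $q$ groups of size at most $2N/q$. For one group, put $X=\sum\Delta_kX_k$ and $\delta^2=\sum\Delta_k^2$. Then $\mathbb EX^2\asymp\delta^2$ and $\mathbb EX^4\le C\delta^4$, so Hölder's inequality gives $\mathbb E|X|\ge c\delta$. The positive and negative parts of $X$ each have mean $\mathbb E|X|/2$. The Paley–Zygmund inequality, applied to each part, gives
$$\Pr(X\ge c\delta)\ge\rho,\qquad\Pr(X\le-c\delta)\ge\rho.$$
With probability at least $\rho^q$, all $q$ groups deviate in this way in the direction of $\bar Y$ (upward if $\bar Y=0$). In that case
$$|Y_j|\ge c\kappa\sum_{\text{groups}}\delta\ge c\kappa V_j\sqrt{\frac{q}{2N}},$$
which exceeds $1$ if $C_1$ is large. ∎

Estimate (7) rules out one very active block, and (8) rules out many moderately active ones. Together they give the exact order.

**Theorem 13.** Under Assumption 11, for every $\ell$ and every $1\le m\le\infty$,
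$$\Gamma\asymp\Phi:=\frac1{TL^r}\max\left\{1,\sqrt{\frac{L}{T\log(e/L)}}\right\}.$$
In particular, $\Gamma\asymp T^{-3/2}$ for a blind attacker.

*Proof. Lower bound.* The first term of the maximum is Theorem 6. For the second, take $\mu$ in the plain attack to be the mean delay, so that the sum in (5) has independent centered terms.

If $L=1$, their total variance is at most $C\gamma^2T^3$. By Kolmogorov's inequality, $\sup_{t\le D}|E|\le C\gamma T^{3/2}$ with probability at least $\varepsilon$. So (4) holds with $\gamma=cT^{-3/2}$.

If $L<1$, use Lemma 5 with $N=\max\{\ell,N_0\}$. In a block starting at $jh\le D$, each of the $N$ terms in (5) is at most $C\gamma T^2e^{-\alpha(D-jh)}$ in modulus. By [19] and a union bound, for $q\ge1$,
$$\Pr\big(\Omega_h>C\gamma T^2\sqrt{Nq}\big)\le\sum_{i\ge0}2\exp\big(-qe^{2\alpha ih}\big)\le\frac{Ce^{-q}}h.$$
For $q$ a large multiple of $\log(e/h)$, this is at most $1-\varepsilon$. On the complementary event,
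$$\sup_{t\le D}|I^r(d_c-v)|\le C\gamma Th^r\sqrt{q/N}.$$
Since $h\asymp L$ and $N\asymp L/T$, condition (4) gives the second term.

*Upper bound.* Take
$$N=\big\lfloor\tfrac12\min\{\ell,h_2/T\}\big\rfloor,\qquad h=NT,\qquad J=\lfloor h_2/h\rfloor.$$
Then $h\asymp L$, $J\asymp1/L$ and $h_2/2\le Jh\le h_2$. Put
$$q=\min\big\{N,\max\{1,\lfloor c\log J\rfloor\}\big\},$$
with $c$ small enough that $\rho^{-q}\sqrt q\le CJ$. Then $q\asymp\min\{N,\log(e/L)\}$, and so $JV_*\asymp\Phi$.

Let $K\ge1$, and consider two events concerning the blocks $0\le j<J$.

1. There is no alarm, and some $V_j$ exceeds $K\sqrt N/\kappa$. The first such $j$ is a stopping time, so by (7) this event has probability at most $C/K$.
2. There is no alarm, and more than $4K\rho^{-q}$ blocks have $V_j\ge V_*$. Then at least $\lceil K\rho^{-q}\rceil$ of these blocks have the same parity. Since $Y_j$ is $\mathcal F_{j+2}$-measurable, (8) can be applied successively within each parity. This event has probability at most $2(1-\rho^q)^{K\rho^{-q}}\le2e^{-K}$.

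Fix $K$ so that $C/K+2e^{-K}<\varepsilon$. If there is no alarm and neither event occurs, then
$$\sum_{j=0}^{J-1}V_j\le JV_*+\frac{4K^2\rho^{-q}\sqrt N}{\kappa}\le\big(J+C\rho^{-q}\sqrt q\big)V_*\le C\Phi.$$
Let $\varphi$ be the frozen response at time $0$ with input $d(-1)$. By (1),
$$|y(t)-\varphi(t)|\le\sup|p|\sum_{j=0}^{J-1}V_j\le C\Phi,\qquad 0\le t\le Jh.$$
Hence $|\varphi(iT)|\le C\Phi$ for $0\le i\le JN$. Lemma 7 on $[0,Jh]$ bounds $\varphi(0),\dots,\varphi^{(n)}(0)$ by $C\Phi$. By stability, $|\varphi|\le C\Phi$ on $[0,\infty)$.

Under the frozen input, $\xi$ stays bounded and satisfies $\dot\xi=\sigma\xi+\varphi$. Therefore
$$|\xi(0)|=\Big|\int_0^\infty e^{-\sigma t}\varphi(t)\,dt\Big|\le C\Phi.\qquad∎$$

**Remark 14.** Comparing with Theorem 10, independent delays are optimal in order exactly when $L=O(T\log(1/T))$. For longer latencies, correlation helps the defender. If $P(0)\ne0$, a frozen response determines the whole state, so Theorem 13 also holds with $|x(0)|$ in place of $|\xi(0)|$.

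## VI. Blind Attacks

For a blind attacker we can go beyond orders of magnitude, under one more assumption.

**Assumption 15.** The zero $\sigma$ is simple and is the only zero of $P$ in the closed right half plane. In particular, it is real.

Let $W$ be a two-sided standard Brownian motion, and define
$$Z(t)=\int_{-\infty}^tg(t-\eta)e^{\sigma\eta}\,dW(\eta),\qquad \Xi=\frac{|P^{(1)}(\sigma)|\,e^{-\sigma D}}{\varsigma\,\sigma\,\sup_{t\le0}|Z(t)|}.$$
The process $Z$ is the response of the stable proper system $sP(s)$ to the bounded continuous path $\int_{-\infty}^te^{\sigma\eta}dW(\eta)$. So the supremum is almost surely finite, and it is positive because $Z(0)$ has positive variance. Also, $Z(\cdot+D)$ has the same law as $e^{\sigma D}Z$.

**Theorem 16.** Let Assumptions 11 and 15 hold, with $\ell=\infty$ and $1\le m\le\infty$. For every $\gamma_0>0$ with $\Pr(\Xi=\gamma_0)=0$,
$$\lim_{T\to0}S(\gamma_0T^{-3/2})=\Pr(\Xi\ge\gamma_0).$$
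The same limit is obtained if only plain attacks are allowed.

*Proof.* Put $\beta_0=\gamma_0\sigma/|P^{(1)}(\sigma)|$.

*Lower bound.* Fix $\beta>\beta_0$ and use the plain attack with
$$v(t)=\beta\sigma^{-1}T^{-3/2}\chi(t-t_s)e^{\sigma t}.$$
Let $t_s\to-\infty$ so fast that the effect of the cutoff on the response to $v$ tends to zero. On bounded time intervals,
$$T\Delta_k^0=(1+o(1))\,\beta\sqrt T\,e^{\sigma kT},$$
where the factor $1+o(1)$ does not depend on $k$. The remainder in (5) is $O(\sqrt T)$.

Apply Donsker's theorem and summation by parts on bounded intervals, and Kolmogorov's inequality to the distant past. This shows that $E$ converges in law, in the supremum norm on $(-\infty,D]$, to $\beta\varsigma\int_{-\infty}^te^{\sigma\eta}dW(\eta)$. Applying $sP(s)$, we see that $y$ converges in the same sense to $\beta\varsigma Z$. Applying $sP(s)/(s-\sigma)$, we see that $T^{3/2}\xi(0)\to\beta P^{(1)}(\sigma)/\sigma$ in probability.

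The lower limit of the success probability is thus at least $\Pr(\beta\varsigma\sup_{t\le D}|Z|<1)$. As $\beta\downarrow\beta_0$, this tends to $\Pr(\Xi>\gamma_0)$.

*Upper bound.* Take a sequence $T\to0$ and blind attacks whose success probabilities tend to the upper limit $\bar S$. We may assume $\bar S>0$. Fix $0<D_1<D$. Constants may now depend on $\bar S$ and $D_1$, and we pass to subsequences freely. Define
$$f_T(t)=\sqrt T\,\Delta_k\quad\text{for }kT\le t<(k+1)T.$$

*Step 1: compactness.* Apply (7) with $N=\lfloor\min\{h_2,D-D_1\}/(2T)\rfloor$ to each block that starts by time $D_1$. The increments are deterministic and the success probability is bounded below, so $T^2\sum_{\mathcal B_j}\Delta_k^2\le C$. Hence $\int f_T^2\le C$ over every unit interval in $(-\infty,D_1]$. We may assume that $f_T$ converges weakly in $L^2$, on bounded subintervals, to a function $f$ with the same bound.

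Let $\Psi$ be a Lipschitz function that vanishes to the right of some point below $D_1$, with $|\Psi|+|\dot\Psi|\le Ce^{-c|t|}$. Then, uniformly in the delays,
$$T^{3/2}\sum_k\Delta_k\Psi(t_k)=\int f_T\Psi+O(T)\longrightarrow\int f\Psi.\tag{9}$$

*Step 2: the limit is exponential.* Take $\Psi(t)=p(\eta_1-t)-p(\eta_2-t)$ with $\eta_1,\eta_2<D_1$. Rounding $\eta_1,\eta_2$ to multiples of $T$ changes the left side of (9) by $O(T)$ and turns it into $T^{3/2}(y(\eta_1)-y(\eta_2))$. This tends to zero along successful realizations, which exist since $\bar S>0$. So $\int f\Psi=0$.

Differentiating in $\eta_1$ gives $g*f=0$ on $(-\infty,D_1)$. The input $f$ thus produces a bounded state and zero output on a left half-line. By (3), the corresponding $w$ is a bounded solution of $b(\partial)w=0$ there. Assumption 15 makes it a multiple of $e^{\sigma t}$, and hence $f=\beta e^{\sigma t}$ for some real $\beta$.

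Next take $\Psi(t)=g_1(-t)$, where $g_1$ is the impulse response of $P(s)/(s-\sigma)$. It is Lipschitz, because this system has relative degree at least $2$. The left side of (9) is now
$$T^{3/2}\dot\xi(0)=T^{3/2}(\sigma\xi(0)+y(0)),$$
and the limit is $\beta P^{(1)}(\sigma)$. Along successful realizations this gives $|\beta|\ge\beta_0$.

*Step 3: the rest of the attack only adds noise.* Fix times $\eta_1,\dots,\eta_q<D_1$, and let $\eta_i^T$ be $\eta_i$ rounded down to a multiple of $T$. Call $k$ *small* if $\sqrt T|\Delta_k|\le T^{-1/4}$. Let $\tilde f_T$ equal $f_T$ on the intervals with small index, and zero elsewhere. Since $|f_T-\tilde f_T|\le T^{1/4}f_T^2$, the functions $\tilde f_T$ also converge weakly to $f$.

By (1), we can write
$$(y(\eta_i^T))_{i\le q}=U_T+\bar U_T,$$
where $U_T$ is the centered sum over the small indices and $\bar U_T$ is independent of $U_T$. The summands of $U_T$ are independent and bounded by $CT^{1/4}$.

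For $\lambda\in\mathbb R^q$ put $H_T(t)=\sum_i\lambda_ig(\eta_i^T-t)$, and define $H$ in the same way from the $\eta_i$. The function $H_T$ is smooth inside each interval $(kT,(k+1)T)$, and it and its derivative decay exponentially. A first order expansion in each $\tau_k$ gives
$$\operatorname{Var}(\lambda'U_T)=\varsigma^2\int\tilde f_T^2H_T^2+O(T).$$
These variances are bounded. Also $\tilde f_TH_T\to fH$ weakly on bounded intervals. By lower semicontinuity of the norm,
$$\liminf\operatorname{Var}(\lambda'U_T)\ge\varsigma^2\int f^2H^2=\operatorname{Var}\Big(\beta\varsigma\sum_i\lambda_iZ(\eta_i)\Big).$$
By Lindeberg's theorem, a subsequence of $U_T$ converges to a centered Gaussian vector $U$. By the last inequality, $U$ has the law of $(\beta\varsigma Z(\eta_i))_{i\le q}$ plus an independent Gaussian vector.

Conditioning on $\bar U_T$, the success probability is at most $\sup_z\Pr(|U_T+z|\le1)$. Since $U_T$ is tight and $\bar S>0$, near-maximizers $z$ stay bounded, and we may assume that they converge. The cube is closed, so $\bar S\le\Pr(|U+z|\le1)$ for some $z$.

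Anderson's inequality [20] states that translating a centered Gaussian vector cannot increase the probability of a symmetric convex set. Applying it conditionally on the independent summand of $U$, and using $|\beta|\ge\beta_0$, we get
$$\bar S\le\Pr\Big(\beta_0\varsigma\max_i|Z(\eta_i)|\le1\Big).$$
Let the $\eta_i$ exhaust a dense subset of $(-\infty,D_1)$, and then let $D_1\uparrow D$. This gives $\bar S\le\Pr(\Xi\ge\gamma_0)$. ∎

**Remark 17.** The variable $\Xi$ does not involve $m$. In the setting of Theorem 16, sampling the output faster does not even improve the leading constant.

## VII. Conclusion

We determined how far the timing of the hold can improve on dual rate control, for stable, strictly proper, non-minimum phase SISO plants under a threshold detector. Faster sensing and delays known in advance leave the damage at order $T^{-(r+1)}$ or more. Secret delays of at most one period, combined with a dual rate sensor, reduce it to $T^{-1}L^{-r}$ and no further. Independent delays give $T^{-3/2}$ against a blind attacker with no extra sampling. The benefit rests on secrecy: an attacker who learns the delays within a bounded number of periods recovers the dual rate order.

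Several questions remain. We have not found the best constant over all timing laws, or decided whether a single rate sensor can attain the order of Theorem 10 at every latency. Unstable plants, multivariable plants, and statistical detectors facing an attacker who reads a noisy sensor without latency are also not covered.
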